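# Dimension-Free Minimax Rates for Well-Specified Kernel Conditional Density Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the best dimension-free error bound in the setting of the *conditional density operator* (CDO) of Schuster et al. (2020). We assume kernels bounded by one, a probability reference measure, conditional densities in a fixed ball of the output RKHS, and a fixed bound on the norm of the conditional mean operator. For $N$ observations and a large enough fixed radius, the minimax squared $L_2$ error, in the worst case over kernels, has order $N^{-1/5}$. The order is $N^{-1/4}$ under a Hilbert–Schmidt bound on the mean operator, $N^{-1/3}$ under an operator norm bound on the density operator, and $N^{-1/2}$ under a Hilbert–Schmidt bound on the latter. The lower bounds hold for all estimators, with Laplace and Gaussian kernels on cubes whose dimension grows with $N$. The CDO attains the first three rates, and no choice of its regularization parameters attains the fourth. For the first three classes, we also find the sharp dependence on the numbers of distinct inputs and of i.i.d. reference samples.

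## 1 Introduction

Nonparametric estimators of conditional densities usually converge more slowly as the dimension grows. Estimates of kernel mean embeddings behave differently, since their error bounds involve little more than a bound on the kernel. It is natural to ask how much of this advantage survives when an embedding is converted back into a density.

Schuster, Mollenhauer, Klus and Muandet (2020), henceforth SMKM, perform this conversion by solving a regularized inverse problem. Composing it with a conditional mean embedding gives the CDO. They prove a dimension-independent bound on the stochastic error of the unconditional reconstruction. They leave rates for the CDO itself open, and note that dimension may still affect the deterministic error.

In this paper, we find the optimal dimension-free bound on the total error. We first show that the hypotheses of SMKM, imposed for all input distributions, say exactly that two norms are finite. We bound both by a constant $R$, and also consider three stronger conditions on the conditional mean operator $\mathcal U$ and the density operator $\mathcal A$. Table 1 gives the resulting rates.

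| Class | Operator condition | Best estimator | Best-tuned CDO |
|---|---|---|---|
| $\mathcal P_3$ (SMKM) | $\lVert\mathcal U\rVert\le R$ | $N^{-1/5}$ | $N^{-1/5}$ |
| $\mathcal P_2$ | $\lVert\mathcal U\rVert_{\rm HS}\le R$ | $N^{-1/4}$ | $N^{-1/4}$ |
| $\mathcal P_1$ | $\lVert\mathcal A\rVert\le R$ | $N^{-1/3}$ | $N^{-1/3}$ |
| $\mathcal P_0$ | $\lVert\mathcal A\rVert_{\rm HS}\le R$ | $N^{-1/2}$ | $N^{-1/3}$ |

*Table 1: Order of the squared $L_2$ error from $N$ i.i.d. pairs, in the worst case over kernels bounded by one. The reference probability measure is known, all conditional densities have RKHS norm at most $R$, and $R\ge64$ is fixed.*

Our contributions are *(i)* lower bounds for all estimators from a single construction, *(ii)* matching upper bounds for the CDO on $\mathcal P_1,\mathcal P_2,\mathcal P_3$, without logarithmic factors, *(iii)* the sharp effect of repeated inputs and of a sampled reference measure on these classes, and *(iv)* a proof that the CDO is suboptimal on $\mathcal P_0$. The rate $N^{-1/2}$ on $\mathcal P_0$ is essentially known and is included for comparison.

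Section 2 introduces the classes and the estimator. Sections 3 and 4 give the lower and upper bounds, Section 5 discusses related work, and Section 6 concludes. The longer proofs are in the supplementary material.

## 2 Preliminaries

**Kernels and embeddings.** Let $k$ and $\ell$ be measurable kernels on $\mathbb X$ and $\mathbb Y$ with separable RKHSs $H$ and $F$. Their feature maps satisfy $\|\phi(x)\|_H\le1$ and $\|\psi(y)\|_F\le1$. Let $\rho$ be a probability measure on $\mathbb Y$ and $C=\int\psi(y)\otimes\psi(y)\,d\rho(y)$. Then
$$\operatorname{tr}C\le1,\qquad \|C^{1/2}f\|_F=\|f\|_{L_2(\rho)}.$$
A *model* consists of these objects, an input law $\mathbb P_X$ and conditional laws $\mathbb P_{Y|X=x}$. We write $\mu_x=\mathbb E[\psi(Y)\mid X=x]$. For operators, $\|\cdot\|$ is the operator norm. For vectors, $|\cdot|$ is the Euclidean norm.

**Assumption 1** (RKHS densities). Each $\mathbb P_{Y|X=x}$ has a $\rho$-density $p_x\in F$, measurable in $x$, with $\|p_x\|_F\le R$.

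This implies $\mu_x=Cp_x$, $p_x\le R$ and $R\ge1$.

**Assumption 2** (Operator bound of level $r$). For $r=3$ or $r=2$, there is an operator $\mathcal U:H\to F$ with $\mathcal U\phi(x)=\mu_x$ for all $x$, and $\|\mathcal U\|\le R$ or $\|\mathcal U\|_{\rm HS}\le R$, respectively. For $r=1$ or $r=0$, there is an operator $\mathcal A:H\to F$ with $\mathcal A\phi(x)=p_x$ for all $x$, and $\|\mathcal A\|\le R$ or $\|\mathcal A\|_{\rm HS}\le R$, respectively.

Let $\mathcal P_r(R)$ be the class of models satisfying both assumptions. Since $\mathcal U=C\mathcal A$ and $\|C\|_{\rm HS}\le1$, the classes increase with $r$. The largest corresponds to Theorem 4.1 of SMKM, where we read existence of the mean operator as the condition they state for it in their Section 2.

**Proposition 2.1** (The original hypotheses). *Let $C$ be injective. A model lies in $\mathcal P_3(R)$ for some finite $R$ if and only if*

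*(a) $\mathbb E[g(Y)\mid X=\cdot\,]\in H$ for all $g\in F$, and*

*(b) $\int\mathbb P_{Y|X=x}\,d\mathbb P(x)$ has a $\rho$-density in $F$ for every probability measure $\mathbb P$ on $\mathbb X$.*

*Proof.* Under (a), the map $g\mapsto\langle g,\mu_\cdot\rangle_F$ from $F$ to $H$ has closed graph. It is therefore bounded, and its adjoint is $\mathcal U$.

Under (b), fix any sequence $(x_i)$. Every summable sequence $w$ is a linear combination of two probability vectors, so $w\mapsto C^{-1}\sum_iw_i\mu_{x_i}$ is defined on all summable sequences. This map also has closed graph, which gives $\sup_i\|p_{x_i}\|_F<\infty$. The sequence was arbitrary, so $\sup_x\|p_x\|_F<\infty$.

Conversely, the function in (a) is $\mathcal U^*g$, and the density in (b) is $\int p_x\,d\mathbb P(x)$. ∎

**Sampling and loss.** We observe i.i.d. inputs $x_1,\dots,x_n\sim\mathbb P_X$. Each has $m$ conditionally independent outputs $y_{ij}\sim\mathbb P_{Y|X=x_i}$, and $N=nm$. Ordinary regression data have $m=1$, while SMKM exploit $m>1$ to shrink their Gram matrices.

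The reference measure is accessed through an independent i.i.d. sample $z_1,\dots,z_M\sim\rho$, with empirical covariance operator $\widehat C$. The value $M=\infty$ means that $\rho$ is known and $\widehat C=C$. Errors $\|\hat p-p\|_1\le\|\hat p-p\|_2$ are measured in $L_1$ and $L_2$ of $\mathbb P_X\otimes\rho$. Define
$$\varepsilon_r=\max\{N^{-1/(r+2)},\ n^{-1/r},\ M^{-1/2}\},\tag{1}$$
omitting the middle term when $r=0$.

**The estimator.** Put $\phi_i=\phi(x_i)$ and $\bar\psi_i=m^{-1}\sum_j\psi(y_{ij})$. For $\alpha,\beta>0$, the empirical CDO is
$$\hat p_x=J(\widehat C+\beta I)^{-1}\,\widehat{\mathcal U}\phi(x),\qquad
\widehat{\mathcal U}=\Big(\sum_{i=1}^n\bar\psi_i\otimes\phi_i\Big)\Big(\sum_{i=1}^n\phi_i\otimes\phi_i+n\alpha I\Big)^{-1}.\tag{2}$$
Our results cover both $J=I$ and $J=\widehat C(\widehat C+\beta I)^{-1}$. The first choice is the Tikhonov estimator of SMKM. For $m=1$, the second gives $\hat p_x=\sum_jb_j\ell(z_j,\cdot)$, where in Gram matrix notation
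$$b=M\,(L_Z+M\beta I)^{-2}L_{ZY}(K_X+N\alpha I)^{-1}[k(x_i,x)]_{i=1}^N .$$
This is their numerical representation with $\alpha'=M\beta$, apart from the scalar prefactor, which they give as $M^{-2}$.

## 3 Lower bounds for conditional density reconstruction

The hard instances use a Laplace input kernel and a Gaussian output kernel, as do two of the experiments in SMKM. For $d\ge1$, let
$$\mathbb X=[-1,1]^{3d},\quad\mathbb Y=[-1,1]^d,\quad k(x,x')=e^{-\sum_i|x_i-x_i'|/d},\quad\ell(y,y')=e^{-|y-y'|^2/(2d)},\tag{3}$$
with $\mathbb P_X$ uniform. Both length scales have the order selected by the median heuristic. Let $\rho_0$ be the uniform distribution on $\mathbb Y$.

**Theorem 3.1** (Lower bound). *There is an absolute constant $c>0$ with the following property. Let $r\in\{0,1,2,3\}$, $n,m\ge1$ and $1\le M\le\infty$. Consider (3) with $d=\lceil2/\varepsilon_r\rceil$. For every estimator $\hat p$, possibly randomized, some model in $\mathcal P_r(64)$ satisfies*
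$$\Pr\big[\|\hat p-p\|_1^2\ge c\,\varepsilon_r\big]\ge\tfrac12 .$$
*Unless $M^{-1/2}$ is strictly the largest term in (1), the model has $\rho=\rho_0$, and this may be disclosed to the estimator. In the remaining case, $1/3\le d\rho/d\rho_0\le2$.*

SMKM measure error in the RKHS norm. In that norm the total error has no dimension-free rate, even without conditioning.

**Corollary 3.2** (RKHS norm). *Consider (3) with $d=\lceil2\sqrt N\rceil$ and known $\rho=\rho_0$. For every $F$-valued estimator, some model in $\mathcal P_0(64)$ with $Y$ independent of $X$ satisfies $\int\|\hat p_x-p_x\|_F^2\,d\mathbb P_X\ge c$ with probability at least $1/2$, where $c>0$ is absolute.*

### 3.1 The hard models

Split $x$ into blocks $x^{(1)},x^{(2)},x^{(3)}\in[-1,1]^d$ and set
$$\chi(x)=x^{(1)}\otimes\dots\otimes x^{(r)}\in\mathbb R^{d^r},$$
with $\chi=1$ for $r=0$. Let $q$ be the $\rho_0$-density proportional to $e^{-|y|^2/(2d)}$. For a matrix $\Theta\in\mathbb R^{d\times d^r}$, define
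$$p^\Theta_x(y)=q(y)\big(1+\langle\Theta\chi(x),y\rangle\big).\tag{4}$$
Call $\Theta$ *admissible* if
$$\sup_x|\Theta\chi(x)|\le\frac1{2\sqrt d}\qquad\text{and, when }r\ge1,\qquad\|\Theta\|\le\frac1{2d}.\tag{5}$$

**Proposition 3.3** (Membership). *For admissible $\Theta$, formula (4) defines a model in $\mathcal P_r(32)$ with reference measure $\rho_0$.*

The level $r$ of the assumption is thus the polynomial degree in $x$ that it permits. The family has $d^{r+1}$ parameters, while each observation carries information of order at most $1/d$. Estimation below squared error of order $1/d$ therefore requires order $d^{r+2}$ observations. Sections A.1 and A.2 make this precise.

## 4 Optimality of the conditional density operator

The upper bound needs no eigenvalue decay and no structure on $\mathbb X$ or $\mathbb Y$.

**Theorem 4.1** (Total error of the CDO). *Let $r\in\{1,2,3\}$, $\alpha\ge1/n$, and $\beta>0$ with $\beta\ge M^{-1/2}$. For every model in $\mathcal P_r(R)$, the estimator (2) satisfies*
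$$\mathbb E\|\hat p-p\|_2^2\le\frac4{N\alpha\beta}+8R^2\alpha\beta^{1-r}+100R^2\beta .$$

**Corollary 4.2** (Minimax rate and regularization choice). *For $r\in\{1,2,3\}$, the choice $\beta=\varepsilon_r$ and $\alpha=\varepsilon_r^{\,r}$ gives $\mathbb E\|\hat p-p\|_2^2\le112R^2\varepsilon_r$ on $\mathcal P_r(R)$. For fixed $R\ge64$, the minimax risk in the worst case over kernels has order*
$$N^{-1/(r+2)}+n^{-1/r}+M^{-1/2},$$
*both in squared $L_1$ loss and in squared $L_2$ loss.*

*Proof.* By (1), we have $\alpha\ge1/n$, $\beta\ge M^{-1/2}$ and $1/(N\alpha\beta)\le\beta$. Apply Theorems 4.1 and 3.1. ∎

On $\mathcal P_3$, the rate $N^{-1/5}$ is thus attained with two quite different parameters, $\alpha=N^{-3/5}$ and $\beta=N^{-1/5}$. Order $N^{3/5}$ randomly drawn inputs are necessary and sufficient for it. Order $N^{2/5}$ reference samples are sufficient. They are also necessary for a method that must work for every $\rho$ and sees $\rho$ only through an i.i.d. sample.

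### 4.1 Hilbert–Schmidt density operators

On $\mathcal P_0$, the function $p$ lies in $F\otimes H$. One can then solve a single inverse problem on the product space, and this is strictly better than regularizing twice.

**Proposition 4.3** (Limit of two-step regularization). *Let $m=1$.*

*(a) Tikhonov reconstruction in $F\otimes H$ has squared $L_2$ risk at most $c'R^2\varepsilon_0$ on $\mathcal P_0(R)$, with an absolute constant $c'$.*

*(b) Let $M=\infty$. There are models in $\mathcal P_0(4)$, on finite spaces depending on $N$, for which the estimator (2) satisfies*
$$\Pr\Big[\inf_{\alpha,\beta>0}\|\hat p-p\|_2^2\ge\tfrac1{100}N^{-1/3}\Big]\to1\qquad(N\to\infty).$$

Part (b) covers every data-driven choice of $\alpha$ and $\beta$. Together with $\mathcal P_0\subseteq\mathcal P_1$, it completes Table 1.

## 5 Related work

The closest work is SMKM, whose Proposition 3.3 bounds the distance between the empirical and the regularized reconstruction. Its proof yields $N^{-a}$ and $M^{-b}$ where the statement has $N^{-2a}$ and $M^{-2b}$. We do not use that bound.

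Rates for regularized Radon–Nikodym derivatives are given by Nguyen et al. (2024). Della Vecchia et al. (2025) obtain dimension-free guarantees for conditional distributions, including squared error $N^{-1/2}$ when the density lies in an RKHS on the product space. Germain (2026) also regularizes on the product space and compares the result with the CDO. For product kernels, membership in this RKHS is the condition defining $\mathcal P_0$, and Proposition 4.3(a) is a version of these results. Theorem 3.1 shows that no method extends their rate to the hypotheses of SMKM.

For conditional mean embeddings (Song et al., 2009), the link between condition (a) of Proposition 2.1 and boundedness is known; see Klebanov et al. (2020). Talwai et al. (2022) and Li et al. (2022) prove learning rates, the latter with a lower bound obtained by reduction to scalar regression. Their losses concern the embedding, whereas ours concern the density, and our lower bounds use many output directions at once.

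In operator learning, Jin et al. (2023) regularize on both sides under weighted Hilbert–Schmidt conditions, and Chen and Sanz-Alonso (2026) study operator norm loss between Sobolev spaces. Raman et al. (2024) show that learnability depends on the Schatten norm used to constrain the operator. The rates here arise from combining an operator bound with Assumption 1. We are not aware of earlier minimax results for $\mathcal P_1$, $\mathcal P_2$ or $\mathcal P_3$ that are uniform over kernels.

We borrow three ideas. The exchangeability argument in Section A.3 is due to Mourtada and Rosasco (2022). That standard kernels give weight of order $d^{-r}$ to polynomials of degree $r$ is familiar from high-dimensional kernel regression (Ghorbani et al., 2021). The version of Fano's inequality for continuous priors can be found in Chen et al. (2016).

## 6 Conclusion

When the two norms implicit in its hypotheses are bounded by a constant, the CDO has a dimension-free total error. The squared error has order $N^{-1/5}$, and no estimator improves this uniformly over dimensions. The Hilbert–Schmidt condition on the mean operator, often adopted for technical convenience, changes the optimal exponent.

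These are worst-case statements. For a fixed kernel in a fixed dimension, faster rates can hold. In applications, $R$ may itself grow with the dimension, and our upper bounds then grow with it.

## References

- J. Chen and D. Sanz-Alonso (2026). Optimal multiscale learning of linear operators. arXiv:2606.16913.
- X. Chen, A. Guntuboyina and Y. Zhang (2016). On Bayes risk lower bounds. *JMLR* 17.
- K. Davidson and S. Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I.
- A. Della Vecchia, D. Filipović and P. Schneider (2025). Kernel density machines. arXiv:2504.21419.
- G. Germain (2026). The general regularisation scheme applied to conditional density estimation. arXiv:2605.09717.
- B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari (2021). Linearized two-layers neural networks in high dimension. *Ann. Statist.* 49.
- J. Jin, Y. Lu, J. Blanchet and L. Ying (2023). Minimax optimal kernel operator learning via multilevel training. *ICLR*.
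- I. Klebanov, I. Schuster and T. Sullivan (2020). A rigorous theory of conditional mean embeddings. *SIAM J. Math. Data Sci.* 2.
- Z. Li, D. Meunier, M. Mollenhauer and A. Gretton (2022). Optimal rates for regularized conditional mean embedding learning. *NeurIPS*.
- J. Mourtada and L. Rosasco (2022). An elementary analysis of ridge regression with random design. *C. R. Math.* 360.
- D. H. Nguyen, W. Zellinger and S. Pereverzyev (2024). On regularized Radon–Nikodym differentiation. *JMLR* 25.
- V. Raman, U. Subedi and A. Tewari (2024). Online infinite-dimensional regression: learning linear operators. *ALT*.
- I. Schuster, M. Mollenhauer, S. Klus and K. Muandet (2020). Kernel conditional density operators. *AISTATS*. arXiv:1905.11255.
- L. Song, J. Huang, A. Smola and K. Fukumizu (2009). Hilbert space embeddings of conditional distributions with applications to dynamical systems. *ICML*.
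- I. Steinwart and A. Christmann (2008). *Support Vector Machines*. Springer.
- S. Szarek (1976). On the best constants in the Khinchin inequality. *Studia Math.* 58.
- P. Talwai, A. Shameli and D. Simchi-Levi (2022). Sobolev norm learning rates for conditional mean embeddings. *AISTATS*.

## A Supplementary material

### A.1 Proof of Proposition 3.3

**Input space.** The RKHS of $e^{-|s-t|/d}$ on $[-1,1]$ is the first-order Sobolev space with squared norm
$$\tfrac12\big(f(-1)^2+f(1)^2\big)+\tfrac d2\int f'^2+\tfrac1{2d}\int f^2 .$$
Integration by parts verifies the reproducing property. In this norm the functions $1$ and $t$ are orthogonal, with squared norms $1+1/d$ and $1+d+1/(3d)\le3d$.

The space $H$ is the tensor product of $3d$ copies of this space. Hence $\|1\|_H^2\le e^3$, and the coordinates of $\chi$ are orthogonal with squared norms at most $e^3(3d)^r$. The operator $Q:\mathbb R^{d^r}\to H$ given by $Qv=\langle v,\chi(\cdot)\rangle$ therefore satisfies
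$$Q^*\phi(x)=\chi(x),\qquad\|Q\|\le24\,d^{r/2}.$$

**Output space.** The functions $e^{-|y|^2/(2d)}y^\gamma/\sqrt{\gamma!\,d^{\gamma_1+\dots+\gamma_d}}$, $\gamma\in\mathbb N_0^d$, form an orthonormal basis of $F$ (Steinwart and Christmann, 2008, Section 4.4). The normalizing constant of $q$ lies in $[e^{-1/2},1]$. So $\|q\|_F\le\sqrt e$, and the operator $V:\mathbb R^d\to F$ given by $(Vv)(y)=q(y)\langle v,y\rangle$ satisfies
$$\sqrt d\,|v|\le\|Vv\|_F\le2\sqrt d\,|v| .\tag{6}$$

Let $Y,Y'$ be independent with law $q\rho_0$. Their coordinates are independent and symmetric, and
$$\|CVv\|_F^2=\sum_{i,j}v_iv_j\,\mathbb E[\ell(Y,Y')Y_iY_j'].$$
Terms with $i\ne j$ vanish, as one sees by flipping coordinate $i$ in both vectors. For $i=j$, the expectation factorizes over coordinates. Coordinate $j$ contributes
$$\mathbb E\big[(e^{-(Y_j-Y_j')^2/(2d)}-1)Y_jY_j'\big],$$
which is at most $2/d$ in absolute value. The other factors lie in $[0,1]$. Thus $\|CV\|\le2/\sqrt d$.

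**The four conditions.** By (5), $|\langle\Theta\chi(x),y\rangle|\le1/2$. So (4) is positive, and it integrates to one by symmetry. By (6), $\|p^\Theta_x\|_F\le\sqrt e+1$, which gives Assumption 1. The operators are
$$\mathcal A=q\otimes1+V\Theta Q^*,\qquad\mathcal U=Cq\otimes1+CV\Theta Q^*.$$
The first summands have Hilbert–Schmidt norm at most $e^2<8$. Averaging $|\Theta\chi(x)|^2$ over the vertices of the cube gives $\|\Theta\|_{\rm HS}\le1/(2\sqrt d)$. The second summands therefore satisfy
$$\begin{aligned}
r=0:&\quad\|V\Theta Q^*\|_{\rm HS}\le2d^{1/2}\cdot\tfrac12d^{-1/2}\cdot24=24,\\
r=1:&\quad\|V\Theta Q^*\|\le2d^{1/2}\cdot\tfrac12d^{-1}\cdot24d^{1/2}=24,\\
r=2:&\quad\|CV\Theta Q^*\|_{\rm HS}\le2d^{-1/2}\cdot\tfrac12d^{-1/2}\cdot24d=24,\\
r=3:&\quad\|CV\Theta Q^*\|\le2d^{-1/2}\cdot\tfrac12d^{-1}\cdot24d^{3/2}=24 .
\end{aligned}$$
This proves Assumption 2 with $R=32$. ∎

### A.2 Proofs of Theorem 3.1 and Corollary 3.2

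**The prior.** Let $W\in\mathbb R^{d\times d^r}$ have i.i.d. standard normal entries. Put
$$D=d^{r+1},\qquad\tau=\tfrac1{16}d^{-(r+2)/2},\qquad\Theta=\tau W .$$
The function $|W\chi(x)|$ is convex in each coordinate of $x$, so it is maximized at one of the $2^{3d}$ vertices. At a vertex, $d^{-r}|W\chi(x)|^2$ is chi-squared with $d$ degrees of freedom, and its exponential moment at $1/4$ is $2^{d/2}$. Jensen's inequality gives
$$\mathbb E\sup_x|W\chi(x)|^2\le4d^r\log\big(2^{3d}2^{d/2}\big)\le10\,d^{r+1}.$$

A standard Gaussian $a\times b$ matrix has expected norm at most $\sqrt a+\sqrt b$ (Davidson and Szarek, 2001). Hence $\mathbb E\|W\|\le2d^{r/2}$ for $r\ge1$. By Markov's inequality, the two conditions in (5) fail with probabilities at most $10/64$ and $1/4$. So $\Theta$ is admissible with probability at least $1/2$. Let $\nu$ be the law of $W$ conditioned on this event.

A ball of radius $t\sqrt{D'}$ in $\mathbb R^{D'}$ has volume at most $(2\pi e)^{D'/2}t^{D'}$. Its standard Gaussian measure is therefore at most
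$$(t\sqrt e)^{D'}.\tag{7}$$

**Reduction to estimating $W$.** With independent $X\sim\mathbb P_X$ and $Y\sim q\rho_0$,
$$\|p^\Theta-p^{\Theta'}\|_1=\mathbb E\big|\langle(\Theta-\Theta')\chi(X),Y\rangle\big| .$$
Write each coordinate as a random sign times an independent modulus. By Jensen's inequality, replacing the moduli by their means can only lower the expectation. These means are $1/2$ for $X$ and at least $1/4$ for $Y$.

Khintchine's inequality states that $\mathbb E|\sum_j\pm a_j|\ge2^{-1/2}|a|$ for independent signs (Szarek, 1976). Apply it successively to the $r+1\le4$ blocks of signs, using Minkowski's inequality between applications. This yields
$$\|p^\Theta-p^{\Theta'}\|_1\ge\tfrac1{128}\|\Theta-\Theta'\|_{\rm HS}.\tag{8}$$

Given $\hat p$, choose an admissible $\tau\widehat W$ whose density is nearest to $\hat p$ in $L_1$. The admissible set is compact, so a measurable choice exists. The triangle inequality and (8) give $\|\hat p-p^\Theta\|_1\ge\tau\|\widehat W-W\|_{\rm HS}/256$. Define
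$$\mathcal S=\big\{\|\widehat W-W\|_{\rm HS}\le e^{-4}\sqrt D\big\}.$$
We have $\tau\sqrt D=1/(16\sqrt d)$ and $1/d\ge\varepsilon_r/3$. It therefore suffices to prove $\Pr[\mathcal S]\le1/2$ when $W\sim\nu$.

**Case 1: $\varepsilon_r=N^{-1/(r+2)}$.** Here $N\le d^{r+2}$. For every $x$,
$$\mathrm{KL}(p_x^\Theta\rho_0\,\|\,q\rho_0)\le\int\langle\Theta\chi(x),y\rangle^2q(y)\,d\rho_0(y)\le\frac1{4d}.$$
By the chain rule, the law of the data has divergence at most $N/(4d)\le D/4$ from its law $P_0$ under $\Theta=0$.

Under $\nu\otimes P_0$, the estimate is independent of $W$. By (7), $\mathcal S$ then has probability at most $2e^{-7D/2}\le e^{-2D}$. The data processing inequality for the indicator of $\mathcal S$ gives
$$\Pr[\mathcal S]\le\frac{D/4+\log2}{2D}<\frac12 .\tag{9}$$

**Case 2: $r\ge1$ and $\varepsilon_r=n^{-1/r}$.** Here $d^r\ge2n$. The outputs can be simulated from the inputs and the vectors $W\chi(x_i)$. Extend this simulation arbitrarily to vectors for which (4) is not a density. Then $\widehat W$ is a function of the inputs, these vectors and independent randomness.

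First let $W$ be Gaussian without conditioning. Given the inputs, its restriction to the orthogonal complement of $\chi(x_1),\dots,\chi(x_n)$ is independent of $\widehat W$. This restriction is standard Gaussian of dimension $D'\ge d(d^r-n)\ge D/2$. By (7), $\mathcal S$ has probability at most $\sqrt{2e}\,e^{-4}<1/4$. Conditioning on admissibility at most doubles this probability.

**Case 3: $\varepsilon_r=M^{-1/2}$.** Here $M\le d^2/4$. Since the classes are nested, we may use the construction of degree zero. Thus $\Theta=\theta\in\mathbb R^d$ and $D=d$.

Put $h(y)=\langle\theta,y\rangle$ and $Z_\theta=\int(1+h)^{-1}d\rho_0\in[1,2]$. Take the reference measure
$$d\rho_\theta=\frac{d\rho_0}{Z_\theta(1+h)},$$
whose $\rho_0$-density lies in $[1/3,2]$. Let $Y\sim q\rho_0$ be independent of $X$. Its $\rho_\theta$-density is $Z_\theta p^\theta$, so the model lies in $\mathcal P_0(64)$. Only the reference sample depends on $\theta$, and
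$$\mathrm{KL}(\rho_\theta\|\rho_0)\le\frac{\operatorname{Var}_{\rho_0}[(1+h)^{-1}]}{Z_\theta^2}\le\int\frac{h^2}{(1+h)^2}\,d\rho_0\le4|\theta|^2\le\frac1d .$$
The total divergence is at most $M/d\le D/4$. Hence (9) holds for every estimator of $W$.

It remains to replace (8). Let $\Delta=\|Z_\theta p^\theta-Z_{\theta'}p^{\theta'}\|_{L_1(\rho_0)}$. The even and odd parts of this difference each have norm at most $\Delta$. Thus $|Z_\theta-Z_{\theta'}|\le\Delta$ and, by the proof of (8), $|Z_\theta\theta-Z_{\theta'}\theta'|\le128\Delta$. It follows that $|\theta-\theta'|\le129\Delta$. The nearest-point reduction now applies in $L_1(\mathbb P_X\otimes\rho_0)$, and the actual loss is at least a third of this norm. Theorem 3.1 follows.

For Corollary 3.2, use Case 1 with $r=0$ and choose the nearest point in $L_2(\mathbb P_X;F)$. The lower bound in (6) replaces (8) and gains a factor $\sqrt d$, so the error is bounded below by a constant. ∎

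### A.3 Proof of Theorem 4.1

For i.i.d. centered random vectors $v_1,\dots,v_s$ in a Hilbert space, expanding the fourth power gives
$$\mathbb E\Big\|\sum_jv_j\Big\|^4\le s\,\mathbb E\|v_1\|^4+3s(s-1)\big(\mathbb E\|v_1\|^2\big)^2 .\tag{10}$$

**The input side.** Let $\phi_0=\phi(x_0)$ for a fresh input $x_0\sim\mathbb P_X$. We claim that every fixed Hilbert–Schmidt operator $T$ on $F$ satisfies
$$\mathbb E\|T(\widehat{\mathcal U}-\mathcal U)\phi_0\|_F^2\le\frac{\|T\|^2}{N\alpha}+\alpha\|T\mathcal U\|_{\rm HS}^2 .\tag{11}$$
Put $G=\sum_{i=1}^n\phi_i\otimes\phi_i+n\alpha I$ and $\xi_i=\bar\psi_i-\mu_{x_i}$. Then
$$(\widehat{\mathcal U}-\mathcal U)\phi_0=\sum_{i=1}^n\langle\phi_i,G^{-1}\phi_0\rangle\,\xi_i-n\alpha\,\mathcal UG^{-1}\phi_0 .$$
Given the inputs, the $\xi_i$ are independent and centered, with $\mathbb E\|\xi_i\|^2\le1/m$. All cross terms vanish, and
$$\sum_i\langle\phi_i,G^{-1}\phi_0\rangle^2\le\langle\phi_0,G^{-1}\phi_0\rangle\le\frac1{n\alpha}.$$
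This gives the first term of (11).

For the second, let $G_+=G+\phi_0\otimes\phi_0$. We have $G^{-1}\phi_0=(1+\langle\phi_0,G^{-1}\phi_0\rangle)G_+^{-1}\phi_0$, and the scalar factor is at most $2$ because $n\alpha\ge1$. The operator $G_+$ is symmetric in the $n+1$ inputs. Averaging over which input is called $x_0$ gives
$$\mathbb E\|T\mathcal UG^{-1}\phi_0\|^2\le\frac4{n+1}\,\mathbb E\operatorname{tr}\big[T\mathcal U\,G_+^{-1}(G_+-n\alpha I)G_+^{-1}(T\mathcal U)^*\big]\le\frac{\|T\mathcal U\|_{\rm HS}^2}{(n+1)n\alpha}.$$
The last step uses $(t-n\alpha)/t^2\le1/(4n\alpha)$. Multiplying by $(n\alpha)^2$ proves (11).

**The output side.** Write
$$B=J(\widehat C+\beta I)^{-1},\qquad T=C^{1/2}B,\qquad\zeta=1+\|\widehat C-C\|_{\rm HS}/\beta .$$
The operator $J$ is a contraction commuting with $\widehat C$. Since $C\preceq\zeta(\widehat C+\beta I)$, we have $\|C^{1/2}(\widehat C+\beta I)^{-1}\|^2\le\zeta/\beta$. Also $\|C^{1/2}\|_{\rm HS}\le1$ and $\|(\widehat C+\beta I)^{-1}C\|\le\zeta$. Therefore
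$$\|T\|_{\rm HS}^2\le\beta^{-2},\qquad\|T\|^2\le\zeta/\beta,\qquad\|TC\|_{\rm HS}^2\le\zeta^2 .$$
Use the first bound for $r=3$, the second for $r=2$, and the third with $\mathcal U=C\mathcal A$ for $r=1$. In each case,
$$\|T\mathcal U\|_{\rm HS}^2\le R^2\zeta^2\beta^{1-r}.\tag{12}$$
Next, $BC-I=B(C-\widehat C-\beta I)-(I-J)$, where $I-J$ is either $0$ or $\beta(\widehat C+\beta I)^{-1}$. Hence
$$\|C^{1/2}(BC-I)\|\le2\zeta^{3/2}\beta^{1/2}.\tag{13}$$

**Combining the bounds.** We have $\hat p_x-p_x=B(\widehat{\mathcal U}-\mathcal U)\phi(x)+(BC-I)p_x$. Condition on the reference sample and apply (11)–(13) to obtain
$$\mathbb E\|\hat p-p\|_2^2\le\frac{2\,\mathbb E\zeta}{N\alpha\beta}+2R^2\alpha\beta^{1-r}\,\mathbb E\zeta^2+8R^2\beta\,\mathbb E\zeta^3 .$$
The operators $v_j=\psi(z_j)\otimes\psi(z_j)-C$ satisfy $\|v_j\|_{\rm HS}^2\le2$ and $\mathbb E\|v_j\|_{\rm HS}^2\le1$. Since $\beta^2\ge1/M$, we get $\mathbb E(\zeta-1)^2\le1$ and, by (10), $\mathbb E(\zeta-1)^4\le3$. Thus $\mathbb E\zeta\le2$, $\mathbb E\zeta^2\le4$ and $\mathbb E\zeta^3\le(1+3^{1/4})^3<12.5$, which gives the stated constants. ∎

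### A.4 Proof of Proposition 4.3

**Part (a).** Let $\Sigma$ and $\widehat\Sigma$ be the true and empirical input covariance operators. On $F\otimes H$, put $\Gamma=C\otimes\Sigma$ and $\widehat\Gamma=\widehat C\otimes\widehat\Sigma$. The function $p$ has norm at most $R$ in this space, and $\hat\mu=N^{-1}\sum_i\bar\psi_i\otimes\phi_i$ has mean $\Gamma p$.

Set $\beta=\varepsilon_0$, $\tilde p=(\widehat\Gamma+\beta I)^{-1}\hat\mu$ and $\zeta=1+\|\widehat\Gamma-\Gamma\|/\beta$. As in Section A.3,
$$\|\tilde p-p\|_2^2\le\frac\zeta\beta\big(\|\hat\mu-\Gamma p\|+\zeta\beta R\big)^2 .$$
We have $\|\widehat\Gamma-\Gamma\|\le\|\widehat C-C\|+\|\widehat\Sigma-\Sigma\|$. By (10), the fourth moments of $\zeta$ and of $\|\hat\mu-\Gamma p\|/\beta$ are bounded by absolute constants. Hölder's inequality proves (a).

**Part (b).** Choose an even $d$ with $d/N^{1/3}\to1$. Let $\mathbb X=\{1,\dots,d\}$ and $\mathbb Y=\{\pm1\}\times\{1,\dots,d\}$ carry uniform measures, and write $y=(s,j)$. With $\sigma_i=(-1)^i$ and $\eta=1/(4\sqrt d)$, set
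$$k(x,x')=\tfrac12(1+\delta_{xx'}),\qquad\ell(y,y')=\tfrac13(1+ss'+\delta_{jj'}),\qquad p_x(s,j)=1+\eta(\sigma_xs+\sigma_j).$$
The squared $H$-norms of $1$ and $\sigma$ are at most $2$ and $2d$. The squared $F$-norms of $1$, $s$ and $\sigma$ are at most $3$, $3$ and $3d$. Hence $\|\mathcal A\|_{\rm HS}\le\frac32\sqrt6<4$, which also gives Assumption 1.

The function $s$ is an eigenfunction of $C$ with eigenvalue $1/3$. Every mean-zero function of $j$ has eigenvalue $1/(3d)$. For an eigenfunction $f$ with eigenvalue $\lambda$, let $\bar f(x)$ be its sample mean over the $N_x$ observations with input $x$. The normal equations of ridge regression turn (2) into
$$\langle\hat p_x,f\rangle_{L_2(\rho)}=\kappa(\lambda)\,(S\bar f)(x),\qquad S=(\Lambda+\alpha dK^{-1})^{-1}\Lambda .$$
Here $K=[k(x,x')]_{x,x'}$, $\Lambda=\operatorname{diag}(dN_x/N)$, and $\kappa(\lambda)\in[0,1]$ is $\lambda/(\lambda+\beta)$ or its square.

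Below, $o(1)$ denotes convergence in probability, uniformly in $\alpha$ and $\beta$. Functions of $x$ are measured in $L_2(\mathbb P_X)$. Chebyshev's inequality and a union bound give $\|\Lambda-I\|=o(1)$, because $d^2/N\to0$. With $S_0=(I+\alpha dK^{-1})^{-1}$, the identity
$$S-S_0=(\Lambda+\alpha dK^{-1})^{-1}(\Lambda-I)(I-S_0)$$
shows that $\|S-S_0\|=o(1)$. The eigenvalues of $S_0$ lie in $[\omega,1]$, where $\omega=1/(1+2\alpha d)$, and $S_0\sigma=\omega\sigma$.

For $f=s$ and $f=\sigma_j$, the difference between $\bar f$ and $\mathbb E[f\mid X=\cdot\,]$ has norm of order $\sqrt{d/N}=o(\eta)$. Put $\kappa=\kappa(1/(3d))$. There are three cases.

1. If $\omega\le1/2$, take $f=s$. The true coefficient $\eta\sigma_x$ has norm $\eta$, while its estimate has norm at most $(1/2+o(1))\eta$.

2. If $\kappa\le1/2$, take $f=\sigma_j$. The true coefficient is the constant $\eta$, and its estimate again has norm at most $(1/2+o(1))\eta$.

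3. If $\omega,\kappa>1/2$, complete $1,\sigma$ to an orthonormal basis of the functions of $j$ by $\mathbf f=(f_1,\dots,f_{d-2})$. The true coefficients of $\mathbf f$ vanish, and $|\mathbf f|^2\equiv d-2$. Given the inputs, the variables $|\bar{\mathbf f}(x)|^2$ are independent with means $(d-2)/N_x$. By (10), their second moments are at most three times their squared means. Chebyshev's inequality gives $\sum_i\|\bar f_i\|^2=(1+o(1))/d$. The estimated coefficients therefore have total squared norm at least $(1/16-o(1))/d$.

By Bessel's inequality, $\|\hat p-p\|_2^2\ge(1/64-o(1))/d$ in every case, uniformly in $\alpha$ and $\beta$. ∎
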